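# The size of mixed integer programming formulations for relaxed structural balance

Claude

*Autonomous unpublished manuscript*

**Abstract**

The relaxed correlation clustering (RCC) problem measures how far a signed digraph on $n$ vertices is from having $k$ clusters with sign-homogeneous blocks. We study formulations in which the arc weights appear only in the objective function. For large $n$ and every $2\le k<n$, the smallest linear programming formulation has $k^{\Theta(n-k)}$ inequalities in the worst case. The lower bound also holds for $(m+1)2^d$ in any formulation with $m$ inequalities, $d$ binary variables and otherwise continuous variables. A formulation of polynomial size with $O((n-k)\log k)$ binary variables matches it. For large $n-k$, branch-and-bound on the representatives formulation needs $k^{\Omega(n-k)}$ nodes in the worst case, even if the formulation is enlarged to $2^{o(n-k)}$ inequalities by valid cuts independent of the weights. Classical balance and the mediation models, in contrast, have linear formulations of size $2^{O(n)}$. No complexity assumption is used.

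*Keywords:* Structural balance; Signed graph; Integer programming; Extended formulation; Branch-and-bound.

## 1. Introduction

Structural balance theory goes back to Heider [15]. In the form given to it by Cartwright and Harary [5] and by Davis [8], a signed network is balanced when its members split into groups with friendly ties inside and hostile ties between them. Doreian and Mrvar [10] relaxed this condition to make room for mediators and internally hostile groups. They require only that the ties inside a group, or from one group to another, agree in sign. The distance of a network from such a state with $k$ groups is the optimal value of the RCC problem.

Since this value serves as a measurement, one wants to know it exactly. Brusco *et al.* [4] designed a branch-and-bound procedure, and Figueiredo and Moura [11] gave the first integer linear programming (ILP) formulation, IP(RCC). They found it much harder to solve than the formulation of the classical correlation clustering (CC) problem, except when $k$ is very small or close to $n$. They attributed this to linearized products and big-M constraints, and proposed to strengthen the formulation with valid inequalities. Queiroga *et al.* [16] later introduced other formulations. This work leaves open how much a better formulation can achieve.

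We answer this question, up to a constant in the exponent, for formulations whose constraints do not depend on the arc weights. The answer is governed by

$$\Lambda=(n-k)\log k,$$

where logarithms have base 2. We prove three results for large $n$.

1. The worst-case size of the smallest linear formulation is $2^{\Theta(\Lambda)}$ for all $2\le k<n$. A mixed binary formulation needs either $2^{\Omega(\Lambda)}$ inequalities or $\Omega(\Lambda)$ binary variables, while $O(n^4)$ inequalities and $5\Lambda$ binary variables suffice (Theorems 3.1 and 3.4).
2. When $n-k$ is large, branch-and-bound on IP(RCC) needs $2^{\Omega(\Lambda)}$ nodes in the worst case. This remains true after any strengthening that is independent of the weights, adds only continuous variables, and has size $2^{o(n-k)}$ (Theorem 3.5 and Remark 3.6).
3. The same bounds hold for the symmetric RCC problem of [11]. They do not hold for the CC problem or for the mediation problems of [11], which have linear formulations of size $2^{O(n)}$ (Section 4).

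There are at most $2^{5\Lambda}$ partitions into $k$ clusters. In the worst case, therefore, these methods improve on complete enumeration by at most a constant factor in the exponent.

The size of linear formulations has been studied through nonnegative factorizations since Yannakakis [20]. Fiorini *et al.* [12] proved a lower bound $2^{\Omega(N)}$ for the polytope of all pairwise products of $N$ bits. A reduction from that polytope cannot give more than $2^{O(n)}$ here, because a digraph has fewer than $n^2$ arcs. Göös, Jain and Watson [14] obtained $2^{\Omega(N/\log N)}$ with only $O(N)$ coordinates, but the logarithmic loss would erase the factor $\log k$. We need a lossless bound for a set of products sparse enough to be stored at $\Omega(\log k)$ bits per vertex. Our proof combines the parity obstruction of [14], the comparison of three violations with many violations due to Rothvoss [18], and information arguments for set disjointness [2, 3, 17].

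Section 2 fixes the definitions and states this bound, which is proved in Appendix A. Section 3 treats the RCC problem and Section 4 the alternative models. Section 5 discusses the limits of the results.

## 2. Notation and problem definition

Let $D=(V,A,s)$ be a signed digraph without loops, with $V=\{1,\dots,n\}$, positive arcs $A^+$ and negative arcs $A^-$. Opposite arcs may have different signs. Let $2\le k<n$.

A *blockmodel* $B$ is a partition of $V$ into at most $k$ clusters, together with a sign for each *block*, that is, for each ordered pair of clusters, equal or not. An arc is an *error* if its sign differs from that of its block. We write $\varepsilon(B)\in\{0,1\}^A$ for the incidence vector of the errors.

**Problem 2.1 (RCC problem).** Given $D$, $k$ and weights $w\in\mathbb R_+^A$, find a blockmodel minimizing $w\cdot\varepsilon(B)$. The minimum is denoted by $\mathrm{RCC}_w(D,k)$.

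For a fixed partition, the best sign for a block leaves as errors the lighter of its positive and negative arc sets. Thus Problem 2.1 minimizes the relaxed imbalance of [10, 11].

**Definition 2.2.** A *formulation* for $(D,k)$ is a system of linear equations and inequalities in variables $u$, some of which may be binary or general integer, together with an affine map $\varphi(u)\in\mathbb R^A$. We require that, for every $w\in\mathbb R_+^A$,

$$\min\{w\cdot\varphi(u): u\text{ feasible}\}=\mathrm{RCC}_w(D,k).$$

Bounds on variables count as inequalities. The formulation is *linear* if all its variables are continuous.

The system may depend on $D$ and $k$ in any way, and may have arbitrary real coefficients and auxiliary variables. Some restriction on the use of $w$ is necessary, since otherwise one inequality could state the optimal value.

Our lower bounds come from a family of quadratic functions. Fix an odd integer $b\ge7$ and an integer $\mu\ge\binom{151}{2}$. For $z=(z_0,\dots,z_3)\in\mathbb Z_b^4$, let $L_i(z)$ be the line obtained by varying coordinate $i$ of $z$. Let $U$ be the set of all these lines. The $b^3$ lines in direction $0$ are called *terminals*. Put

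$$E=\mathbb Z_b^4\times\{0,1,2,3\}\times\{\pm1,\dots,\pm\mu\},\qquad N=|E|=8b^4\mu .$$

Let $\Gamma$ be the $U\times E$ matrix whose column $(z,i,h)$ is

$$\operatorname{sgn}(h)\,(\mathbf 1_{L_i(z)}-\mathbf 1_{L_{i+1}(z)})\ \text{ for } i\le2,\qquad \operatorname{sgn}(h)\,(\mathbf 1_{L_3(z)}+\mathbf 1_{L_0(z)})\ \text{ for } i=3.$$

A *test* is a pair $(\alpha,\beta)$, where $\alpha\in\{0,1\}^E$ and $\beta\in\mathbb Z^U$ has odd coordinate sum and $\|\beta\|_1\le2N+3$. For $y\in\{0,1\}^E$, let $\alpha y$ be the coordinatewise product and define

$$f_{\alpha,\beta}(y)=\|\Gamma(\alpha y)-\beta\|_2^2 .$$

Each column of $\Gamma$ has two nonzero entries, both $\pm1$. Hence $\Gamma(\alpha y)-\beta$ has odd coordinate sum, and

$$1\le f_{\alpha,\beta}(y)\le(4N+3)^2. \tag{1}$$

Two elements of $E$, possibly equal, are *close* if their points $z$ differ in at most one coordinate. Every $f_{\alpha,\beta}$ is an affine function of the products $y_ey_{e'}$ over close pairs.

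**Lemma 2.3.** *Let $\delta=10^{-8}$. There is a constant $c_0>0$, independent of $b$ and $\mu$, with the following property. Suppose that finitely many nonnegative functions $\lambda_j,\psi_j$ satisfy*

$$f_{\alpha,\beta}(y)-1+\delta=\sum_j\lambda_j(\alpha,\beta)\,\psi_j(y) \tag{2}$$

*for all tests and all $y$. For a set $\Theta$ of three terminals, draw $\alpha,y$ independently and uniformly, put $\beta=\Gamma(\alpha y)-\mathbf 1_\Theta$, and let $J_\Theta=j$ with probability $\lambda_j(\alpha,\beta)\psi_j(y)/(2+\delta)$. Then the entropy $H(J_\Theta)$ is at least $c_0N$ for some $\Theta$. In particular, (2) has at least $2^{c_0N}$ terms.*

## 3. Integer linear programming formulations

### 3.1. A formulation with few binary variables

Let $x^i_j$ indicate that vertex $j$ lies in the cluster labeled $i$. We use a variable $\sigma_{ij}$ for the sign of each block and, as in [16], a penalty variable $e_a$ for each arc.

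$$\text{minimize }\sum_{a\in A}w_ae_a \tag{3}$$

$$\text{subject to }\ e_a\ge x^i_p+x^j_q-1-\sigma_{ij},\qquad \forall a=(p,q)\in A^+,\ i,j\in V, \tag{4}$$

$$e_a\ge x^i_p+x^j_q-2+\sigma_{ij},\qquad \forall a=(p,q)\in A^-,\ i,j\in V, \tag{5}$$

$$0\le e_a\le1,\quad 0\le\sigma_{ij}\le1,\qquad \forall a\in A,\ i,j\in V. \tag{6}$$

If $x$ describes a partition, constraints (4) and (5) charge $1-\sigma_{ij}$ to each positive arc of block $(i,j)$ and $\sigma_{ij}$ to each negative arc. The total charge is linear in $\sigma$, so it has a binary minimizer. No integrality constraint on $\sigma$ is needed.

To describe the partitions we use the logarithmic encoding of a choice [19]. A *selector* among $\ell$ options has nonnegative variables $\rho_1,\dots,\rho_\ell$ with sum 1. The options receive distinct codes in $\{0,1\}^{\lceil\log\ell\rceil}$, and the $\rho$-average of the codes is set equal to a vector of binary variables. This forces $\rho$ to be a unit vector.

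**Theorem 3.1.** *Every $(D,k)$ has a formulation with $O(n^4)$ inequalities, at most $5\Lambda$ binary variables and no general integer variables. It also has a linear formulation with $2^{O(\Lambda)}$ inequalities.*

*Proof.* If $k\le n/2$, let $(x^1_j,\dots,x^k_j)$ be a selector for each $j$, and set the other $x^i_j$ to zero. This uses $n\lceil\log k\rceil\le4\Lambda$ binary variables.

If $k>n/2$, take $n-k$ selectors $\rho^h$, each choosing an ordered pair of distinct vertices. Impose

$$x^i_j=\sum_h\rho^h_{ij}\ \ (i\ne j),\qquad \sum_ix^i_j=1,\qquad 0\le x^i_j\le x^i_i .$$

Exactly $n-k$ vertices are then assigned to another vertex, and that vertex represents itself. We obtain all partitions into exactly $k$ clusters. These suffice, because splitting a cluster never increases the best cost. The number of binary variables is at most $(n-k)(2\log n+1)\le5\Lambda$.

In both cases the feasible set is a union of at most $2^{5\Lambda}$ polytopes. By Balas [1], its convex hull is a projection of a system with $O(n^42^{5\Lambda})$ inequalities. Finally, $k^{n-k}\ge k(n-k)\ge n-1$, so $n^4=2^{O(\Lambda)}$. $\square$

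### 3.2. Signed digraphs that simulate products

Let $\mathcal R$ be a set of pairs of bit positions that includes each pair $(e,e)$. We say that $(D,k)$ *simulates* $\mathcal R$ if there are strictly positive weights $w^0$ and a map $B\mapsto y(B)$ with two properties:

- it maps the $w^0$-optimal blockmodels onto the set of all bit vectors;
- on these blockmodels, each product $y_ey_{e'}$ with $(e,e')\in\mathcal R$ is an affine function of $\varepsilon(B)$.

**Lemma 3.2.** *Suppose that $(D,k)$ simulates the close pairs. For every test there are positive weights $w$ and a number $\kappa$ such that $\mathrm{RCC}_w(D,k)\ge\kappa+1$, and $w\cdot\varepsilon(B)=\kappa+f_{\alpha,\beta}(y(B))$ for every $w^0$-optimal $B$.*

*Proof.* Let $G$ be affine with $G(\varepsilon(B))=f_{\alpha,\beta}(y(B))$ on the optimal blockmodels. For large $M$, the function

$$G(\varepsilon)+M\big(w^0\cdot\varepsilon-\mathrm{RCC}_{w^0}(D,k)\big)$$

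has positive coefficients and is at least 1 on all other blockmodels. By (1) it is also at least 1 on the optimal ones. Write it as $w\cdot\varepsilon-\kappa$. $\square$

We give three constructions. In each, the arcs are *hard* or *soft*, and $w^0$ makes every hard arc heavier than all soft arcs together. A blockmodel is *proper* if no hard arc is an error. Proper blockmodels will exist, so all optimal ones are proper. A *probe* is a pair of opposite soft arcs, one positive and one negative. Unused vertices are left isolated.

We repeatedly use one observation. If hard arcs $(u,t)$ and $(v,t)$ have different signs, then $u$ and $v$ lie in different clusters of every proper blockmodel.

**Construction 1.** Take $k$ couples of *template* vertices. Join any two of these $2k$ vertices by hard arcs in both directions, positive within a couple and negative otherwise. Add up to $n-2k$ *free* vertices, each with a hard negative arc to one vertex of each couple $3,\dots,k$. Put a probe between any two free vertices, and between each free vertex and a vertex of couple 1.

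In a proper blockmodel, vertices of different couples are separated, so each cluster contains exactly one couple. The diagonal blocks are positive and the others negative. Each free vertex may join couple 1 or couple 2, and no other. Let $y_e=1$ if free vertex $e$ joins couple 1. The errors on the negative arcs of the probes are $y_e$ and $1-y_e-y_{e'}+2y_ey_{e'}$. Each probe has exactly one error. With unit soft weights, the digraph therefore simulates all pairs.

The next two constructions use a *ring*, which is a cyclically ordered set of at least five vertices. Certain other vertices are given an *anchor* in the ring. Hard arcs in both directions join each ring vertex to every other ring vertex and to every anchored vertex. They are positive exactly between consecutive ring vertices and between a vertex and its anchor.

Among ring and anchored vertices, only two vertices with the same anchor can share a cluster of a proper blockmodel. Indeed, for any other pair, a third vertex of the ring is a positive neighbor of exactly one of the two.

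**Construction 2.** We are given *left* and *right* types $t$, with disjoint sets $X_t$ of *values*. For each left type $t$ and right type $t'$ we are given a function $g_{tt'}:X_t\times X_{t'}\to\{0,1\}$. Assume that $k\ge10$ and $\sum_t(|X_t|+2)\le k/2$.

The template has $k$ vertices: one for each value, two *markers* for each type, and a ring formed by the rest. Values and markers receive distinct anchors, and are joined to each other by hard arcs in both directions. These arcs are positive between a marker and the values of its type, and between a left value and a right value on which $g_{tt'}=1$. All the others are negative.

Add up to $n-k$ free vertices, each with a prescribed type and with hard positive arcs to the two markers of that type. Put a probe between each free vertex and each ring vertex, and between each left free vertex and each right free vertex.

In a proper blockmodel, each cluster contains exactly one template vertex, and all off-diagonal signs are fixed. A free vertex cannot join one of its markers, since the block to the other marker is negative. It must therefore join a common positive neighbor of both markers, which is a value of its type. Conversely, every such choice of values is proper.

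Each probe lies in off-diagonal blocks and has exactly one error. The probe to the anchor of a value shows whether the free vertex has that value. Hence every function of the value of one free vertex is affine in $\varepsilon(B)$. So is $g_{tt'}$, evaluated on any left and right free vertices.

We use this construction with each bit stored twice: as $y_e$ in the value of a left vertex, and as $y'_e$ in the value of a right vertex. Suppose that the functions $g_{tt'}$ provide $y_ey'_{e'}$ for all $(e,e')\in\mathcal R$. On proper blockmodels,

$$\sum_e(y_e+y'_e-2y_ey'_e)$$

is an affine function of the soft errors. It is nonnegative and vanishes exactly when $y=y'$. The number of soft errors is constant, so we may add a constant to all its coefficients and use them as positive soft weights. The digraph then simulates $\mathcal R$.

**Construction 3.** Let $p=n-k$, and let $\ell\ge 2$ satisfy $3p2^\ell+2\le n$. Take $p$ groups of $2^\ell$ *candidates*, labeled in each group by $\{0,1\}^\ell$. Candidate $c$ consists of two vertices $u_c,u'_c$ with a common anchor. Take one more anchored vertex $o$. All anchors are otherwise distinct, and the remaining vertices form the ring.

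Order the candidates. For $c<c'$, add a hard positive arc $(u_c,u_{c'})$ and a negative arc $(u'_c,u'_{c'})$. The latter is hard if the candidates are in the same group, and soft otherwise. For each $c$, add a hard positive arc $(u_c,o)$ and a soft negative arc $(u'_c,o)$.

In a proper blockmodel, each cluster is a single vertex or a merged candidate. At least $p$ candidates must be merged, and the hard arcs allow at most one per group. Thus exactly one candidate is merged in each group, and every such choice is possible.

A soft arc is forced to be an error when all the candidates it touches are merged. Every other soft arc is alone in its block. With unit soft weights, the errors of an optimal blockmodel therefore give the indicators of the chosen labels and their pairwise products across groups. So the digraph simulates all pairs among $p\ell$ bits. A similar grouping of bits is used in [13].

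**Lemma 3.3.** *There is $c_1>0$ such that, for large $n$ and all $2\le k<n$, some signed digraph $D$ on $n$ vertices simulates the close pairs for admissible $b,\mu$ with $c_1\Lambda\le N\le n\log n$.*

*Proof.* Let $p=n-k$, and let $k_0$ be a large constant.

If $k<k_0$, Construction 1 simulates all pairs among $n-2k$ bits. If $p<\sqrt n$, Construction 3 does so among $p\lfloor(\log n)/4\rfloor$ bits. Both numbers are $\Omega(\Lambda)$ and tend to infinity with $n$. Take $b=7$ and $\mu$ as large as possible.

Now suppose that $k\ge k_0$ and $p\ge\sqrt n$. Let $b$ be the largest odd integer not exceeding $(\log k)/2$, and let $\mu=\lfloor p/(16b^3)\rfloor$. We use Construction 2. The left types are the lines of $\mathbb Z_b^4$ in direction $(1,0,1,1)$, and the right types are the lines in direction $(0,1,1,2)$. Each side has $b^3$ types, each consisting of $b$ points. The values of type $t$ are $X_t=\{0,1\}^t$. The size condition $2b^3(2^b+2)\le k/2$ holds for large $k_0$.

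A combination of the two directions has the form $(i,j,i+j,i+2j)$. Since $b$ is odd, if two of its coordinates vanish then $i=j=0$. It follows that a left line $t$ and a right line $t'$ contain at most one pair $(z,z')\in t\times t'$ differing in at most one coordinate. Indeed, subtracting the differences $z-z'$ of two such pairs gives a combination with two zero coordinates. Let $g_{tt'}$ be the product of the bits at this pair, or zero if there is no such pair.

Create one free vertex of type $t$ for each $(t,i,h)$. Its value stores the bits $(z,i,h)$ with $z\in t$. There are $16b^3\mu\le p$ free vertices, each bit is stored once on each side, and all products over close pairs are provided. Finally, $\Lambda/16\le pb/4\le N\le pb/2$. $\square$

### 3.3. A lower bound for all formulations

**Theorem 3.4.** *There is $c>0$ with the following property. For large $n$ and every $2\le k<n$, there is a signed digraph $D$ on $n$ vertices such that every formulation for $(D,k)$ with $m$ inequalities, $d$ binary variables and $g$ general integer variables satisfies*

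$$\log(m+1)+d+g\log n\ \ge\ c\,(n-k)\log k .$$

*Proof.* Take $D$ from Lemma 3.3. We may assume that $g<n$. For each $y$, choose a $w^0$-optimal blockmodel $B_y$ with $y(B_y)=y$.

We first find a feasible point $u_y$ with $\varphi(u_y)=\varepsilon(B_y)$. Put $\mathcal P=\operatorname{conv}\{\varepsilon(B)\}+\mathbb R^A_+$. Every feasible $u$ has $\varphi(u)\in\mathcal P$, since a separating vector would be nonnegative and would contradict Definition 2.2. As $w^0$ is positive, the error set of $B_y$ is minimal under inclusion. Give weight 1 to its errors and $|A|+1$ to all other arcs. Then $\varepsilon(B_y)$ is the unique minimizer over $\mathcal P$, so any optimal solution can serve as $u_y$.

For each test, Lemma 3.2 gives an affine function $F(u)=w\cdot\varphi(u)-\kappa$. It is at least 1 at all feasible points, and $F(u_y)=f_{\alpha,\beta}(y)$.

We now remove the integer variables at the cost of a small error, following the strategy of [6]. Let $\bar u$ denote the general integer part of $u$, and put

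$$q=\lceil(g+1)(4N+3)^2/\delta\rceil,\qquad \eta=(g+1)/q.$$

Group the vectors $y$ according to the binary part of $u_y$ and the residue of $\bar u_y$ modulo $q$. For a class $C$, define a polyhedron $Q_C$ by dropping integrality, fixing the binary variables to their values on $C$, and requiring $\bar u\in\operatorname{aff}\{\bar u_y:y\in C\}$.

We claim that $F\ge1-\delta$ on $Q_C$. Choose at most $g+1$ points $u_0,u_1,\dots$ of the class whose integer parts span this affine hull. For $u\in Q_C$, write $\bar u=\sum_i t_i\bar u_i$ with $\sum_i t_i=1$. Round each $(1-\eta)t_i$ up to a multiple $t'_i$ of $1/q$. The sum of the $t_i'$ is at most 1, and we increase $t'_0$ to make it equal to 1. The point

$$u'=(1-\eta)u+\sum_i\big(t'_i-(1-\eta)t_i\big)u_i$$

is a convex combination of points of $Q_C$. Moreover, $\bar u'=\bar u_0+\sum_it'_i(\bar u_i-\bar u_0)$ is integral. So $u'$ is feasible, and (1) gives $1\le F(u')\le(1-\eta)F(u)+\delta$. This proves the claim.

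By Farkas' lemma, on $Q_C$ the function $F-1+\delta$ is a nonnegative combination of the constant 1 and the slacks of the $m$ inequalities. The coefficients depend only on the test and the class. Evaluating at the points $u_y$ gives a representation (2) with at most $(m+1)2^dq^g$ terms. Since $q\le n^4$ for large $n$, Lemma 2.3 yields

$$\log(m+1)+d+4g\log n\ge c_0c_1\Lambda. \qquad\square$$

### 3.4. Branch-and-bound with the representatives variables

Theorem 3.4 does not bound the size of a search tree, because the tree can adapt to the weights. We now prove such a bound for the branching variables of [11].

A formulation is *of representatives type* if the following conditions hold.

- Its integer variables are binary, and consist of variables $x^i_j$ for $i\le j$ and any number of *sign variables*.
- Each blockmodel $B$ has a feasible point $u$ with $\varphi(u)=\varepsilon(B)$. At this point, $x^i_j=1$ exactly when $i$ is the lowest vertex in the cluster of $j$. The sign variables depend only on these lowest vertices and on the block signs.

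Adding continuous variables and inequalities valid for all blockmodels preserves these conditions.

A *branch-and-bound tree* for $w$ branches on one binary variable at each inner node. At each leaf, the linear relaxation is infeasible or has value at least $\mathrm{RCC}_w(D,k)$.

**Theorem 3.5.** *There is $c>0$ with the following property. For $k\ge2$ and large $n-k$, there is a signed digraph $D$ on $n$ vertices such that, for every formulation of representatives type with at most $2^{c(n-k)}$ inequalities, some weight vector requires a branch-and-bound tree with at least $k^{c(n-k)}$ leaves.*

*Proof.* Let $H_2$ be the binary entropy function. Choose small constants $\gamma,\nu>0$ with

$$\gamma+2H_2(3\gamma/2)<c_0,\qquad 4H_2(\nu/4)\le\gamma,$$

and then a large constant $k_1$ with $k_1^{\nu/4}\ge4$. Take $b=7$ and the largest $\mu$ with $2N\le n-k$.

For $k<k_1$, use Construction 1 with $N$ free vertices. For $k\ge k_1$, use Construction 2 with one type and $N$ free vertices on each side. The values on each side are $\{0,1\}\times\{1,\dots,K\}$, where $K=\lceil\sqrt k\rceil$. The first component is the stored bit, and $g$ multiplies the two bits. In both cases all pairs among $N$ bits are simulated. Number the template vertices first.

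Suppose that the weights given by Lemma 3.2 have, for every test, a tree with at most $S<k^{c(n-k)}$ leaves. We may assume that no variable is repeated on a path. For small $c$ we have $m+1\le2^{\gamma N}$ and $S<k^{\nu N/4}$. If $k<k_1$, we also have $S\le2^{\gamma N}$.

We choose $w^0$-optimal blockmodels $B_y$ so that, in every tree, they reach at most $2^{\gamma N}$ leaves, and the vectors $y$ reaching a leaf form a subcube. We keep the block signs and the clusters of the unused vertices fixed. The sign variables are then constant.

If $k<k_1$, each branching variable is a constant, a bit of $y$ or its complement. Both properties follow.

If $k\ge k_1$, choose a second component independently and uniformly for each free vertex and each of its two bit values. This defines $B_y$. Again each branching variable is a constant, a bit or its complement.

Call a branch *affirmative* if it sets $x^i_j=1$ for a free vertex $j$ and a value vertex $i$. A leaf with at least $\nu N$ affirmative branches is reached by some $B_y$ with probability at most $K^{-\nu N}$. Since $|U|$ is constant, there are $N^{O(1)}$ vectors $\beta$, and hence at most $4^N$ tests. As $4^NSK^{-\nu N}<1$, we can fix the second components so that no such leaf is reached in any tree.

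A reached leaf is determined by its set of affirmative branches, and these involve only $4N$ variables. So at most $2^{4NH_2(\nu/4)}\le2^{\gamma N}$ leaves are reached.

Let $u_y$ be the feasible point of $B_y$. On the relaxation at a leaf, $F=w\cdot\varphi-\kappa$ is at least 1. Farkas' lemma gives a representation (2) indexed by pairs $j=(C,i)$. Here $C$ is a subcube, and $\psi_{C,i}(y)$ is $\mathbf 1_C(y)$ times the $i$-th slack at $u_y$, with slack number 0 equal to 1. The coefficient $\lambda_{C,i}$ vanishes unless $C$ is the subcube of a leaf in the tree of the test.

Consider $J_\Theta=(C,i)$ for any $\Theta$. In one tree, the subcubes that fix more than $3\gamma N$ bits have total measure at most $2^{-2\gamma N}$. Since $y$ is uniform and independent of $\alpha$, a union bound over $\beta$ shows that $C$ is such a subcube with probability $o(1)$. There are at most $2^{2NH_2(3\gamma/2)}$ other subcubes, and $3^N$ subcubes in all. Therefore

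$$H(J_\Theta)\le\big(\gamma+2H_2(3\gamma/2)+o(1)\big)N<c_0N,$$

which contradicts Lemma 2.3. $\square$

**Remark 3.6.** IP(RCC) has weights in the big-M constraints that define its block cost variables. Theorem 3.5 nevertheless applies to it. It also applies after adding continuous variables and inequalities that are valid for all blockmodels and involve neither the weights nor the cost variables.

To see this, make each hard arc heavier under $w$ than all soft arcs together. Remove the cost variables and their constraints, and restrict the relaxation to the affine hull of the points $u_y$. There the block signs are constant, and no hard arc contributes to a block of the opposite sign. Each block used by a probe contains a fixed hard arc of the template, so its agreeing weight exceeds its disagreeing weight.

Setting each cost variable to the disagreeing weight of its block thus satisfies the removed constraints. The resulting objective is affine and obeys the bound at every leaf. This is all that the proof uses.

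## 4. Alternative models for generalized structural balance

### 4.1. The symmetric RCC problem

The symmetric problem of [11] requires the two blocks between any two clusters to have the same sign. Theorems 3.1, 3.4 and 3.5 hold for it as well.

For the upper bound, add the equations $\sigma_{ij}=\sigma_{ji}$. For the lower bounds, the proper blockmodels of Constructions 1 and 2 are already symmetric. In Construction 3, the arcs between two clusters outside the ring all have one direction, so the signs can be made symmetric without changing the errors.

### 4.2. Classical balance and mediation

In the CC problem, diagonal blocks are positive, all other blocks are negative, and the number of clusters is free. The problems with positive and negative mediation in [11] first choose a set from a prescribed family of mediation sets. They then count the CC errors among the remaining vertices. The usual dynamic program over subsets gives the following bound.

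**Proposition 4.1.** *The CC problem and both mediation problems have linear formulations with at most $3^n+2^n$ inequalities.*

*Proof.* Build an acyclic network whose nodes are a source and the subsets of $V$. Join the source to every admissible mediation set, or only to $\emptyset$ for the CC problem. Join $S$ to $S\cup C$ whenever $C$ is nonempty and disjoint from $S$.

At the step from $S$ to $S\cup C$, charge the negative arcs inside $C$ and the positive arcs with one end in $C$ and the other outside $S\cup C$. Paths from the source to $V$ describe the feasible partitions and charge each error once. Unit flows are convex combinations of these paths, and their only inequalities are the nonnegativity constraints. $\square$

For $\sqrt n\le k\le n/2$, relaxing balance therefore raises the worst-case size of a linear formulation from $2^{O(n)}$ to $n^{\Theta(n)}$.

## 5. Concluding remarks

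We determined, up to a constant in the exponent, the worst-case size of linear and mixed binary formulations of the RCC problem whose constraints are independent of the weights. The formulation of Section 3.1 has no big-M constraints. Among mixed binary formulations of polynomial size, its number of binary variables is optimal up to a constant factor and an additive $O(\log n)$.

The function $\Lambda$ is small for $k$ near $n$, linear for constant $k$, and largest in between. This agrees in shape with the running times reported in [11]. However, our constants are very small, and our digraphs are specially built and carry large weights. The theorems make no prediction for the benchmark networks, and valid inequalities may well be useful on empirical data.

Several questions remain. For general integer variables, Theorems 3.1 and 3.4 differ by a factor $\log n$. Theorem 3.5 does not cover branching on general disjunctions or cuts drawn from an unrestricted pool, and we have not treated semidefinite formulations. For the related graph homomorphism problem, Cygan *et al.* [7] obtained lower bounds of the same form for all algorithms, assuming the Exponential Time Hypothesis. Their reduction also stores many decisions in each vertex.

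## Appendix A

*Proof of Lemma 2.3.* We show that many terms of (2) must be sensitive to a random set of coordinates of bounded size. Since this set is spread over all of $E$, the index $J_\Theta$ must carry $\Omega(N)$ bits. We use the chain rule for mutual information and Pinsker's inequality [9].

**Step 1: states.** Give each $e\in E$ an independent state $\theta_e$, equal to

$$(1,1),\quad(1,0),\quad(0,1),\quad(*,0),\quad(0,*)$$

with probabilities $\frac14,\frac18,\frac18,\frac14,\frac14$. Obtain $(\alpha_e,y_e)$ by replacing $*$ with a fresh uniform bit. Then $\alpha$ and $y$ are independent and uniform. Given $\theta$, all their coordinates are independent and the product $\alpha y$ is fixed.

**Step 2: routes.** Let $R=151$. Below, $\pi$ denotes a two-element subset and $T$ a three-element subset of $[R]=\{1,\dots,R\}$.

A *frame* consists of distinct terminals $v_1,\dots,v_R$, an element $\omega\in\mathbb Z_b$, and distinct indices $h_\pi\in\{1,\dots,\mu\}$. Choose it uniformly, independently of Step 1. For $X\subseteq[R]$, write $v(X)=\{v_i:i\in X\}$.

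Let the two terminals of $\pi$, in order, have last three coordinates $(a_1,a_2,a_3)$ and $(a'_1,a'_2,a'_3)$. Put

$$z^0=(\omega,a_1,a_2,a_3),\quad z^1=(\omega,a'_1,a_2,a_3),\quad z^2=(\omega,a'_1,a'_2,a_3),\quad z^3=(\omega,a'_1,a'_2,a'_3).$$

The positive and negative *routes* of $\pi$ are $P^\pm_\pi=\{(z^i,i,\pm h_\pi):0\le i\le3\}$. The intermediate lines cancel, so

$$\Gamma\mathbf 1_{P^\pm_\pi}=\pm\mathbf 1_{v(\pi)}.$$

All routes are disjoint. Their union $P$ has constant size $t=8\binom R2$.

For each $T$, fix a perfect matching $M_T$ of $[R]\setminus T$. Let $W_T$ be the union of the routes $P^+_\pi$ with $\pi\in M_T$ and the routes $P^-_\pi$ with $\pi\cap T=\emptyset$. We claim that

$$\Pr[e\in W_T\mid v(T)]\le 8R^2/N\qquad\text{for every }e\in E. \tag{7}$$

If the two terminals of a route were independent and uniform, each $z^i$ would be uniform. Requiring them to be distinct and outside $v(T)$ conditions on an event of probability at least $1/2$. Hence, for $\pi$ disjoint from $T$, the element $e$ lies in $P_\pi^+\cup P_\pi^-$ with probability at most $2/(b^4\mu)=16/N$. Summing over $\pi$ gives (7).

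**Step 3: many terms are sensitive.** Fix the frame and the states $\theta'$ outside $P$. Let $\zeta$ be the product $\alpha y$ outside $P$. Vectors on subsets of $E$ are extended by zeros when $\Gamma$ is applied.

On $P$, let $\alpha^0$ be the all-ones vector and $y^0$ the indicator of the positive routes. Obtain $\alpha^T$ and $y^T$ from them by setting the coordinates in $W_T$ to zero. Put

$$\beta=\Gamma(\zeta+y^0)-\mathbf 1_{v([R])}=\Gamma(\zeta+y^T)-\mathbf 1_{v(T)}. \tag{8}$$

The second expression is valid for every $T$. For $\xi,\eta\in\{0,1\}^P$, define

$$p_j(\xi)=\mathbb E[\lambda_j(\alpha,\beta)\mid\theta',\ \alpha_P=\xi],\qquad q_j(\eta)=\mathbb E[\psi_j(y)\mid\theta',\ y_P=\eta].$$

By conditional independence, (2) becomes

$$\sum_jp_j(\xi)q_j(\eta)=\big\|\mathbf 1_{v([R])}+\Gamma(\xi\eta-y^0)\big\|_2^2-1+\delta .$$

Write $m_j=p_j(\alpha^0)q_j(y^0)$. Three cases of this identity are

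$$\sum_jm_j=R-1+\delta, \tag{9}$$

$$\sum_jp_j(\alpha^T)q_j(y^T)=2+\delta, \tag{10}$$

$$\sum_jp_j(\alpha^T)\,q_j(y^0+\mathbf 1_{P^-_\pi})=\delta\qquad(\pi\subset T). \tag{11}$$

In (11), the product of the two arguments is $y^T+\mathbf 1_{P_\pi^-}$, which leaves the residual $\mathbf 1_{v(T\setminus\pi)}$.

Call $j$ *flat for $T$* if both of the following hold:

- $p_j(\xi)\le2p_j(\xi')$ for all $\xi,\xi'$ that agree with $\alpha^0$ outside $W_T$;
- $q_j(\eta)\le2q_j(\eta')$ for all $\eta,\eta'$ that agree with $y^0$ outside $W_T$.

In that case $p_j(\alpha^T)q_j(y^T)\le4m_j$.

Suppose that $j$ is flat for two triples $T,T'$, and that some pair $\pi$ lies in $T\setminus T'$. Since $P^-_\pi\subseteq W_{T'}$, the term of $j$ in (11) is at least $m_j/4$. Summing (11) over all $T$ and $\pi\subset T$, we see that these indices $j$ satisfy $\sum m_j\le12\binom R3\delta$.

For any other $j$, the triples for which it is flat pairwise share two elements, so there are at most $3R$ of them. By (9), the flat terms contribute to (10), on average over $T$, at most

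$$4\left(\frac{3R^2}{\binom R3}+12\binom R3\delta\right)<1,$$

where $\binom R3=562475$. Let $Z_T$ be the sum of the terms of (10) that are not flat for $T$. Its average over $T$ is at least 1, for every frame and every $\theta'$. Taking expectations over both, we can fix $T$ with

$$\mathbb E\,Z_T\ge1. \tag{12}$$

**Step 4: sensitive terms carry information.** Fix the frame, and write $W=W_T$ and $J=J_{v(T)}$.

Consider the event that the states are $(*,0)$ on $W$ and $(1,y^0_e)$ at each $e\in P\setminus W$. It has probability at least $8^{-t}$ and is independent of $\theta'$. On this event, $y_P=y^T$, the vector $\alpha_P$ is uniform among those agreeing with $\alpha^0$ outside $W$, and $\beta$ is given by (8). Consequently

$$\Pr[J=j\mid\theta]\ge 2^{-t}\,p_j(\alpha^T)q_j(y^T)/3 .$$

Given also $J=j$, the law of $\alpha_W$ is proportional to $p_j$.

If the first flatness condition fails, some probability in this law differs from $2^{-|W|}$ by at least $2^{-|W|}/3$. By Pinsker's inequality, its relative entropy with respect to the uniform law is then at least $4^{-t}/18$.

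The same argument, with states $(0,*)$ on $W$, applies to $y_W$ when the second condition fails. Therefore

$$I(\alpha_W;J\mid\theta)+I(y_W;J\mid\theta)\ \ge\ \frac{64^{-t}}{54}\,\mathbb E_{\theta'}Z_T . \tag{13}$$

Order the set $E$. The coordinates of $\alpha$ are independent given $\theta$, so the chain rule gives

$$I(\alpha_W;J\mid\theta)\le\sum_{e\in W}I(\alpha_e;J\mid\theta,\alpha_{<e}),\qquad \sum_{e\in E}I(\alpha_e;J\mid\theta,\alpha_{<e})\le H(J).$$

The same holds for $y$. The summands depend on the frame only through $v(T)$. Averaging (13) over frames and using (7) and (12), we obtain

$$\frac{16R^2}{N}\max_\Theta H(J_\Theta)\ \ge\ \frac{64^{-t}}{54}.$$

Since $R$ and $t$ are absolute constants, the lemma follows. $\square$
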